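# A SIZE–DEPTH LOWER BOUND FOR CONTRAST-ROBUST PRECONDITIONERS IN THREE-DIMENSIONAL ELASTICITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multilevel Schwarz methods with spectral coarse spaces have condition numbers that do not depend on the coefficient contrast, but their theory does not bound their cost. For diagonally dominant diffusion matrices, robust preconditioners of linear size and polylogarithmic depth are known to exist. We prove that, in the worst case, they do not exist for three-dimensional elasticity. We construct two-material problems with $n$ unknowns, discretized by linear elements on a slightly perturbed uniform mesh of a cube, with microstructure at the mesh scale. The contrast $\chi$ tends to infinity on each fixed mesh. Any linear circuit that achieves condition number $o(\chi)$ then has size $\Omega(n^{1+1/(65\Delta)})$ at constant depth $\Delta$, and size $\Omega(n\log n)$ at depth $O(\log n)$. Linear size forces depth $n^{\Omega(1)}$. No Galerkin relation, locality, or sparsity pattern is assumed. The result extends to anisotropic diffusion, and to nested Krylov iterations that use at most $n^{1-\delta}$ run-time scalars, for fixed $\delta>0$. The contrast required by the proof is large: for circuits, we bound it by $\exp(n^{O(1)})$.

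**Key words.** multilevel preconditioners, linear elasticity, high contrast, linear circuits, lower bounds

**AMS subject classifications.** 65F08, 65N55, 68Q17

## 1. Introduction

Let $Au=b$ be a finite element system, with $A\in\mathbb R^{n\times n}$ symmetric positive definite (SPD). A preconditioner is called robust if its quality does not depend on the contrast of the coefficients. The GenEO coarse space [16] provides robustness with two levels. Al Daas, Grigori, Jolivet, and Tournier [1] extend it to a hierarchy

$$M_i^{-1}=V_iA_{i+1}^{-1}V_i^\top+\sum_jR_{i,j}^\top A_{i,j}^{-1}R_{i,j},\qquad A_{i+1}=V_i^\top A_iV_i,\tag{1.1}$$

in which the intermediate coarse problems are solved by inner Krylov iterations. They bound $\kappa(M_i^{-1}A_i)$ at every level [1, Theorem 5.3]. Related hierarchies are studied in [3, 12]. In such bounds, the number of coarse vectors is whatever the local eigenproblems require. The ideal improvement would keep robustness and also guarantee $O(n)$ storage and few sequential steps.

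The method of [1] is tested on two problems, isotropic diffusion and isotropic elasticity, and its theory treats them alike. For the first, the ideal can be reached by a different construction, provided that the matrix is diagonally dominant. Lee, Peng, and Spielman [14] show that such matrices have preconditioners with bounded condition number that can be applied with $O(n)$ work and polylogarithmic depth. We show that no construction reaches it for the second problem.

The lower bounds that we know in this area either restrict the method or are conditional. They concern Cholesky factors [9], sparse preconditioners for regression [11], or multiscale spaces built from local information [18]. Kyng and Zhang [13] reduce general linear systems to truss systems, which gives conditional hardness. We are not aware of an earlier unconditional bound that excludes arbitrary preconditioners of linear size and polylogarithmic depth for sparse SPD matrices.

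Our main result is Theorem 5.2. For every sufficiently large mesh, it gives a layout of two isotropic materials with contrast $\chi$. Suppose that, on this fixed mesh, linear circuits of size $S$ and depth $\Delta$ achieve condition number $o(\chi)$ as $\chi\to\infty$. Then the following bounds hold.

| Assumption | Conclusion |
|---|---|
| $\Delta$ constant | $S=\Omega(n^{1+1/(65\Delta)})$ |
| $\Delta=O(\log n)$ | $S=\Omega(n\log n)$ |
| $\Delta=(\log n)^{O(1)}$ | $S=\Omega(n\log n/\log\log n)$ |
| $S=O(n)$ | $\Delta=n^{\Omega(1)}$ |

The graph and the weights of the circuit may depend on $A$ in any way, and setup is free. The unpreconditioned matrix has condition number $O(\chi)$ on a fixed mesh. Below these sizes, therefore, preconditioning cannot improve the order of growth in $\chi$ at all.

The proof uses the dimension count by which Shoup and Smolensky [15] obtained trade-offs of this form for dense Vandermonde matrices. Our main contribution is to make that count succeed for the null space of a sparse matrix on a three-dimensional grid. The null space consists of the solutions of a discrete wave equation, and it has dimension $O(\sqrt n)$. A robust preconditioner must reproduce it in the limit, a mechanism that also appears in [11]. Because the dimension is small, a specific basis can be recovered with only $O(n)$ further parameters.

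Section 2 fixes the computational model. Section 3 analyzes the wave equation, and section 4 realizes it with finite elements. The lower bound is proved in section 5 and applied to circuits and multilevel methods in section 6.

**Context and notation.** We write $[i;j]$ for an interval of integers, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the spectral norm. The cube $[0,G]^3$ is divided into unit cells. Each cell is split into the six tetrahedra spanned by its increasing edge paths. We use continuous piecewise linear functions that vanish on the face $x_1=0$, and consider two problems.

- **(E) Elasticity.** The material is isotropic with Poisson ratio $1/4$. Young's modulus is $\chi$ on a set of stiff cells and $1$ elsewhere. Interior vertices may be displaced by at most $1/100$.
- **(D) Anisotropic diffusion.** The mesh is not perturbed. The tensor on a tetrahedron $\tau$ is $I+(\chi-1)\Pi_\tau$, where $\Pi_\tau$ is an orthogonal projector.

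A *configuration* fixes everything except $\chi\ge1$. Its stiffness matrices have order $n\asymp G^3$ and the form

$$A^{(\chi)}=A^{(1)}+(\chi-1)\hat A,$$

with $A^{(1)}$ SPD and $\hat A$ positive semidefinite. On the mesh of (D), an elementwise scalar coefficient gives a diagonally dominant matrix, to which [14] applies.

## 2. Background

### 2.1. Circuits and schemes

A *linear circuit* is a directed acyclic graph with $n$ inputs, $n$ outputs, and real edge weights. Each node other than an input computes the weighted sum of its predecessors. The *size* is the number of edges, and the *depth* is the length of a longest path. For example, a V-cycle on $L$ levels, with explicit local inverses and a bounded number of additive smoothing steps, has depth $O(L)$.

Nested methods reuse their data, and their Krylov coefficients depend on the right-hand side. The following model allows both.

**Definition 2.1 (scheme).** A scheme is an $n\times n$ matrix $B(a,y)$ of polynomials with rational coefficients. Its variables are the *stored data* $a=(a_1,a_2,\dots)$, in finitely many groups $a_i\in\mathbb R^{S_i}$, and the *run-time scalars* $y\in\mathbb R^q$. It has total degree at most $\Delta_i$ in $a_i$, and at most $n$ in $y$. Its reduction factor for an SPD matrix $A$ is

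$$\rho(B,A)=\inf_a\ \sup_{b\ne0}\ \inf_{y\in\mathbb R^q,\ \omega\in\mathbb R}\frac{\|A^{-1}b-\omega B(a,y)b\|_A}{\|A^{-1}b\|_A}.$$

A circuit graph of size $S$ and depth $\Delta$ defines a scheme with one group, $S_1=S$, $\Delta_1=\Delta$, and $q=0$. If $B(a)$ is SPD, the optimal Richardson parameter gives

$$\rho(B,A)\le1-\frac{2}{\kappa(B(a)A)+1}.\tag{2.1}$$

### 2.2. Two standard tools

The polynomials of degree at most $D$ in $S$ variables form a space of dimension $\binom{S+D}{S}$, and

$$\ln\binom{S+D}{S}\le\min\Big\{S\ln\big(e(1+D/S)\big),\ D\ln\big(e(1+S/D)\big)\Big\}.\tag{2.2}$$

Both expressions increase with $S$ and with $D$. We write $\mathsf H$ for Shannon entropy, with natural logarithms.

**Lemma 2.2 (Donsker–Varadhan inequality).** *Let $p,g$ be random variables with finitely many values. Let $p'$ have the law of $p$ and be independent of $g$. For every real function $\psi$,*

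$$\mathsf H(g)-\mathsf H(g\mid p)\ge\mathbb E\,\psi(p,g)-\ln\mathbb E\,e^{\psi(p',g)}.$$

*Proof.* Let $\pi$ be the joint law of $(p,g)$, with marginals $\pi_1,\pi_2$. Jensen's inequality gives $\mathbb E_\pi\ln(e^\psi\pi_1\pi_2/\pi)\le\ln\mathbb E\,e^{\psi(p',g)}$, which is the claim. ∎

## 3. A wave equation with many independent products

Let $m=2^h\ge2$, and let $T\ge4m$ be a multiple of $m$. Set

$$N=m^2T,\qquad r=\Big\lfloor\frac{N}{200h}\Big\rfloor,\qquad t=rh.\tag{3.1}$$

Two points of $\mathcal Q=[-m;3m-1]^2$ are *adjacent* if their difference lies in $\{\pm1\}^2$. For each time $k\in[0;T-1]$ and each unordered adjacent pair, introduce a variable $\xi_{k,\{x,x'\}}$. Let $O_k$ be the symmetric matrix indexed by $\mathcal Q$ that has these entries and is zero elsewhere. Consider

$$z_{k+1}=O_kz_k-z_{k-1},\qquad k=0,\dots,T-1.\tag{3.2}$$

The initial data $(z_0,z_{-1})$ have dimension $w=32m^2$. Let $Z=Z(\xi)$ be the matrix that maps them to the whole solution $(z_{-1},\dots,z_T)$. We look for many polynomials of low degree in the entries of $Z$ that are linearly independent as functions of $\xi$.

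### 3.1. Digital segments

If $k=\sum_ik_i2^i$ in binary, let $v_k=\sum_ik_i2^{-i-1}$. These van der Corput numbers are distinct. Any $2^i$ consecutive terms meet every dyadic interval of length $2^{-i}$. Hence any $j$ consecutive terms cut $[0,1]$ into intervals of length at most $4/j$.

**Definition 3.1 (segment).** A segment is specified by a length $\ell\in\{2,4,8,\dots,m\}$, a multiple $k_0\in[0;T-1]$ of $\ell$, a point $x_{k_0}\in\{0,2,\dots,2m-2\}^2$, and a slope $\theta\in[0,1]^2$. It is the walk $x_{k_0},\dots,x_{k_0+\ell}$ in $\mathcal Q$ whose $i$th coordinate increases by one at time $k$ if $v_k<\theta_i$, and decreases by one otherwise. Its *trace* is

$$\Big\{\Big(k,\ \tfrac12\big(x_k+(k,k)\big)\bmod m\Big):k_0\le k<k_0+\ell\Big\}\subset[0;T-1]\times(\mathbb Z/m\mathbb Z)^2.$$

In each coordinate, these are consistent digital segments in the sense of [5]. Related path systems, and products of them, are used in lower bounds for shortcuts and hopsets [8, 4].

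We identify a trace with its indicator vector in $\mathbb R^N$. A *random segment* of length $\ell$ has independent, uniformly distributed $k_0$, $x_{k_0}$, and $\theta$.

**Lemma 3.2.** *The trace of a random segment of length $\ell$ contains a given point with probability $\ell/N$. It contains two given points whose times differ by $j\ge1$ with probability at most $16\ell/(Nj^2)$.*

*Proof.* A given time is covered with probability $\ell/T$. Given $k_0$ and $\theta$, the position at a covered time is uniform on $(\mathbb Z/m\mathbb Z)^2$. This proves the first statement.

If both times are covered, then $j<m$. The increment of the $i$th trace coordinate is the number of values below $\theta_i$ among $j$ consecutive terms $v_k$. This number is determined by its residue modulo $m$, and it takes each value with probability at most $4/j$. The two coordinates are independent. ∎

### 3.2. Counting sums of segments

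The next proposition is the central estimate. Although the segments overlap heavily, their sum retains on average a constant times $\ln m$ units of information about each of them. The geometric progression of lengths follows the idea of power allocation in sparse superposition codes [10].

**Proposition 3.3.** *Sums of $t$ traces take at least $m^{t/8}$ distinct values.*

*Proof.* Take $r$ independent random segments of each length $2,4,8,\dots,m$, and add their traces in order of nondecreasing length. Consider the step that adds a trace $p$ of length $\ell$ to the current sum $f$. Put $g=f+p$, and let $\Sigma\le2r\ell$ be the total length of the segments in $g$. Independence gives $\mathsf H(g\mid p)=\mathsf H(f)$. We claim that

$$\mathsf H(g)-\mathsf H(f)\ge\tfrac14\ln\ell.\tag{3.3}$$

We apply Lemma 2.2 with

$$\psi(p,g)=\lambda\,p^\top g,\qquad\lambda=\frac{\ln\ell}{2\ell}<0.19.$$

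By Lemma 3.2,

$$\mathbb E\,p^\top g=\ell+\ell(\Sigma-\ell)/N.\tag{3.4}$$

To bound the exponential moment, fix a trace $p'$ of length $\ell$. Let $\tilde p$ be one of the random traces in $g$, of length $\tilde\ell$. With $\zeta=e^\lambda-1$,

$$e^{\lambda p'^\top\tilde p}=\sum_{U\subset p'}\zeta^{\#U}\,\mathbf 1[U\subset\tilde p].$$

Group the sets with at least two elements by their first and last points. If these points are $j$ time steps apart, the group has total weight $\zeta^2e^{\lambda(j-1)}$. It contributes only when both points lie in $\tilde p$. There are at most $\ell$ groups for each $j$, so Lemma 3.2 yields

$$\mathbb E\,e^{\lambda p'^\top\tilde p}\le1+\frac{\ell\tilde\ell}{N}\Big(\zeta+16\zeta^2\sum_{j=1}^{\ell-1}\frac{e^{\lambda(j-1)}}{j^2}\Big).$$

The inequality $\lambda(j-1)\le\frac12\ln j$ holds at $j=1$ and $j=\ell$, and hence in between by concavity. The sum is therefore at most $\sum_jj^{-3/2}<3$. Since $\zeta\le\lambda+\lambda^2\le1.19\lambda$, the expression in parentheses is at most $\lambda+70\lambda^2$. Multiplying over the independent traces in $g$, and then averaging over $p'$, gives

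$$\ln\mathbb E\,e^{\lambda p'^\top g}\le\frac{\ell\Sigma}{N}(\lambda+70\lambda^2).\tag{3.5}$$

By Lemma 2.2, (3.4), and (3.5),

$$\mathsf H(g)-\mathsf H(f)\ge\lambda\ell\Big(1-\frac\ell N-\frac{70\lambda\Sigma}{N}\Big).$$

Here $\ell/N\le1/4$ and $70\lambda\Sigma/N\le70rh\ln2/N<1/4$. This proves (3.3).

Summing over all steps, the final sum has entropy at least

$$\frac r4\sum_{i=1}^hi\ln2\ge\frac t8\ln m.$$

Entropy is at most the logarithm of the number of values. ∎

This is where three dimensions are needed. With one transverse coordinate, Lemma 3.2 would give decay $1/j$, and the sum over $j$ would not be bounded.

### 3.3. From segments to polynomials

We obtain linear independence from distinct leading monomials, a familiar device in algebraic complexity, see [7].

**Proposition 3.4.** *Let $P=\lceil m^{t/8}\rceil$. There are polynomials $\Phi_1,\dots,\Phi_P$ in the entries of a matrix of the shape of $Z$ such that the polynomials $\Phi_\mu(Z(\xi))$ in $\xi$ are linearly independent. Each $\Phi_\mu$ is a product of $t$ quadratic forms, and each form is a signed sum of at most $w$ products of two entries.*

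*Proof.* Set

$$F_k=\begin{pmatrix}O_k&-I\\I&0\end{pmatrix},\qquad J=\begin{pmatrix}0&I\\-I&0\end{pmatrix},\qquad X_k=F_{k-1}\cdots F_0.$$

Each $X_k$ consists of rows of $Z$. The symmetry of $O_k$ gives $F_k^\top JF_k=J$, so

$$F_{k_0+\ell-1}\cdots F_{k_0}=X_{k_0+\ell}X_{k_0}^{-1}=X_{k_0+\ell}J^\top X_{k_0}^\top J.\tag{3.6}$$

The entries on the right are quadratic forms of the stated kind. The upper left block on the left equals $O_{k_0+\ell-1}\cdots O_{k_0}$ plus terms of degree less than $\ell$ in $\xi$.

Associate with a segment the entry $(x_{k_0+\ell},x_{k_0})$ of this block. Its part of degree $\ell$ is the sum of the monomials of all walks with the same endpoints and times.

Orient the edge of each variable $\xi_{k,\{x,x'\}}$ away from the endpoint whose first coordinate has the parity of $k$. All the walks under consideration respect this orientation. Give the variable the weight $-v_k$ times the number of coordinates that increase along its edge. Order monomials by total degree, then by total weight, then lexicographically. This order is compatible with multiplication.

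The endpoints of a walk fix the number of increasing steps in each coordinate. The weight is largest exactly when these steps occur at the times with the smallest $v_k$. The segment itself is therefore the unique walk of largest weight, and it gives the leading monomial of its entry.

The leading monomial of a product of $t$ such entries is the product of the $t$ segment monomials. It determines the sum of the traces, because each variable determines its time and the initial point of its edge. By Proposition 3.3, we can choose $P$ products with distinct leading monomials. ∎

## 4. Realization by finite elements

We now construct configurations for which $\ker\hat A$ encodes (3.2). It is essential that only a constant factor is lost in the number of unknowns. All constants in this section are absolute.

### 4.1. Folding and routing

By introducing partial sums, split each scalar equation of (3.2) into at most four *relations*

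$$z=\pm z'+\xi z''\tag{4.1}$$

between three distinct *variables*. Attach each variable and each relation to its point of $\mathcal Q\times[-1;T]$. A bounded number are attached to each point, and a relation involves only variables at bounded distance. We first fold this beam into a cube, in the manner of [2].

**Lemma 4.1.** *There is a map from $\mathcal Q\times[-1;T]$ to a cubic grid of side $O(N^{1/3})$ that is at most four-to-one and multiplies distances in the maximum norm by at most four.*

*Proof.* Let $\mu=4m$ and $R=\lceil(\mu^2(T+2))^{1/3}\rceil\ge\mu$. Shift all coordinates so that they start at zero. For an integer $\ell\ge\mu$ and $x\in[0;\mu-1]$, consider

$$(x,k)\mapsto\big(x+\lfloor k\mu/\ell\rfloor,\ \operatorname{dist}(k,2\ell\mathbb Z)\big).$$

This map at most doubles distances. Its first component confines $k$ to an interval of length $\ell$, and its second then leaves at most two values of $k$. Thus it is at most two-to-one.

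Apply it to the first coordinate and time, with $\ell=\lceil R^2/\mu\rceil$. Then apply it to the second coordinate and the new time, with $\ell=R$. The image lies in $[0;3R]^3$. ∎

Next, partition a cubic grid with corner $0$ into *blocks* of $(K+8)^3$ points. The blocks are indexed by triples of nonnegative integers, and local coordinates in each block start at zero. With $o=K+3$, every block has four *ports*

$$p_0=(o,o,o),\qquad p_1=p_0+e_2,\qquad p_2=p_1+e_1,\qquad p_3=p_2+e_3.$$

**Lemma 4.2.** *For every $D$ there is a $K$ with the following property. Suppose that some ports, none in a block of first index zero, are assigned to pieces, and that every piece receives a port. Suppose that for each piece except one, called the ground, the blocks holding its ports have indices within distance $D$ of each other.*

*Then the grid contains vertex-disjoint connected subgraphs, one net per piece, each containing the ports of its piece. The ground net meets the plane $x_1=0$, and no other net does. If exactly $p_0$ and $p_3$ are assigned in a block, then no other point of $p_0+\{0,1\}^3$ lies in a net, and the only net edge at $p_3$ leads to $p_3+e_1$.*

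*Proof.* Give the ground the whole grid. Give every other piece the smallest box of blocks containing its ports. Each of the latter boxes meets a number of others that is bounded in terms of $D$. We can therefore color the pieces with $1,\dots,K$, where $K$ depends only on $D$, so that boxes of equal color are disjoint.

The *frame* of a piece of color $c$ consists of the axis-parallel lines in its box on which two local coordinates equal $c$. Each frame is connected, and different frames are disjoint.

Join an assigned port $p_i$ to its frame as follows. Start at the frame point $(s_i,c,c)$, where

$$(s_0,s_1,s_2,s_3)=(o,\ o-1,\ o+1,\ o+2).$$

Increase the third coordinate to that of $p_i$, and then do the same with the second. For $i=1,3$, finish with one step in the first coordinate.

After its starting point, such a path never has two coordinates equal to the same color, so it meets no frame. Apart from the final points $p_1,p_3$, the paths in a block lie in different planes. The path to $p_0$ avoids $p_1$, and the path to $p_2$ avoids $p_3$. The paths are thus disjoint, and the remaining assertions can be read off from the construction. ∎

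### 4.2. The stiff phase

**Proposition 4.3.** *There are constants $C_0\ge1$ and $\varepsilon_0>0$ such that the following holds for both (E) and (D). If $n\ge C_0N$ and all coefficients $\xi$ have modulus at most $\varepsilon_0$, then there are a configuration and a coordinate selection matrix $E$ such that*

$$E(\ker\hat A)=\operatorname{range}Z(\xi).\tag{4.2}$$

*The matrix $E$ does not depend on $\xi$.*

*Proof.* Apply Lemma 4.1 and dilate by a constant. Each variable and each relation then has its own cube of blocks, of a sufficiently large constant side. The cube of a relation is at bounded distance from the cubes of its variables. We leave the blocks of first index zero unused. The whole arrangement has $O(N^{1/3})$ blocks per side.

*Diffusion.* The pieces are the variables and the ground. In one block of each relation (4.1), assign $p_0,p_1,p_2,p_3$ to the ground, $z$, $z'$, and $z''$, respectively. Apply Lemma 4.2 on the mesh vertices.

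For each net edge, mark its direction in one tetrahedron containing it. For each relation, mark the direction

$$(p_1-p_0)\mp(p_2-p_0)-\xi(p_3-p_0)$$

in the mesh tetrahedron $p_0p_1p_2p_3$. Let $\Pi_\tau$ project onto the span of the directions marked in $\tau$.

Then $\hat Au=0$ if and only if $u$ is constant on each net, vanishes on the ground, and satisfies all relations (4.1). Let $E$ read one vertex of the net of each $z_k(x)$.

*Elasticity: bodies and joints.* We use only the ports $p_0$ and $p_3$. A *joint* between two pieces is a block in which one piece receives $p_0$ and the other receives $p_3$.

Given the nets of Lemma 4.2, replace each net vertex $x$ by the cell $2x+[0,1]^3$, and each net edge $xx'$ by the cell $x+x'+[0,1]^3$. Two such cells can meet only if the underlying vertices or edges share a vertex. Different nets therefore give disjoint unions of closed cells.

At each joint, add the cube $2p_0+[0,2]^3$ to the piece that holds $p_0$. By the last assertion of Lemma 4.2, this creates exactly one contact with another piece, at the vertex $2p_3$. Declare all these cells stiff.

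Each piece is connected through faces. Hence $\hat Au=0$ if and only if $u$ is an infinitesimal rigid motion on each piece. These motions are subject to just two conditions: they agree at the joints, and the motion of the ground vanishes, because the ground has a clamped face. The same description holds after small displacements of the vertices.

A *bar* is a piece with exactly two joints, at points $p\ne p'$. Displacements at these points extend to a rigid motion of the bar if and only if

$$\big(u(p')-u(p)\big)\cdot(p'-p)=0.\tag{4.3}$$

Joint positions are obtained from block indices by a translation and a dilation by $\Lambda=2(K+8)$. We may therefore prescribe the directions of bars in block indices, before $K$ is chosen.

*Elasticity: the mechanism.* Let $g_1,g_2,g_3$ be nonzero orthogonal integer vectors, and measure block indices from the center of one of the reserved cubes. Attach the following bars to a body:

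- three bars with vector $g_1$, starting at $0$, $4g_2$, and $4g_3$;
- two bars with vector $g_2$, starting at $8g_3$ and $12g_3$;
- optionally, one bar with vector $g_3$, starting at $16g_3$.

All endpoints are distinct. Suppose that the bars of the $i$th group end on a piece that translates by a vector $u_i$. By (4.3), the first group forces the rotation vector of the body to be parallel to $g_1$. The second group then forces it to vanish. What remains of (4.3) is that the translation $u$ of the body satisfies $(u-u_i)\cdot g_i=0$ for each group present.

For each variable, take a body with the first two groups, both ending on the ground, and with

$$g_1=(1,-1,0),\qquad g_2=(1,1,-2),\qquad g_3=(1,1,1).$$

Its possible motions are exactly the translations $z(1,1,1)$. We take $z$ as the value of the variable.

For each relation, take a body with all three groups and $g_i=e_i$. Let the groups end on the bodies of $z$, $z'$, and $z''$, respectively. This body then translates by $(z,z',z'')$. Attach a seventh bar to it, starting at $20e_3$, with vector $(1,\mp1,0)$, and ending on the ground. Displace the mesh vertex at its ground end by $-\Lambda\xi e_3$. Condition (4.3) for this bar is now exactly (4.1).

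The joints of each piece other than the ground lie within a bounded distance in block indices, so Lemma 4.2 applies. Take $\varepsilon_0=1/(100\Lambda)$. Let $E$ read the first displacement component at one vertex of the body of each $z_k(x)$.

Every vector in $\ker\hat A$ gives a solution of (3.2). Conversely, a solution gives compatible rigid motions of all bodies and bars, which we extend by zero at the remaining vertices. This proves (4.2). ∎

## 5. The lower bound

Fix a configuration from Proposition 4.3. Let $E_0$ consist of the $w$ rows of $E$ that read $(z_0,z_{-1})$. By (4.2), the matrix $E-ZE_0$ vanishes on $\ker\hat A$, and $E_0$ maps $\ker\hat A$ onto $\mathbb R^w$. There are therefore constants $C_1,C_2$, independent of $\chi$, such that

$$|(E-ZE_0)u|\le C_1(u^\top\hat Au)^{1/2}\quad\text{for all }u,\tag{5.1}$$

$$\min\{\|u\|_{A^{(1)}}:\hat Au=0,\ E_0u=\beta\}\le C_2|\beta|\quad\text{for all }\beta.\tag{5.2}$$

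Given a scheme $B$, define the polynomial map

$$\mathcal Z_B(a,y^1,\dots,y^w,\beta^1,\dots,\beta^w,Q)=E\big[B(a,y^1)E_0^\top\beta^1,\ \dots,\ B(a,y^w)E_0^\top\beta^w\big]Q,$$

where $\beta^j\in\mathbb R^w$ and $Q\in\mathbb R^{w\times w}$. It applies the scheme to $w$ loads and recombines the results. Its coefficients are rational and do not depend on $\xi$.

Lemma 5.1 shows that a scheme can be robust only if $Z$ lies in the closure of the image of this map.

**Lemma 5.1.** *If $Z$ has distance $\eta>0$ from the image of $\mathcal Z_B$, then for all $\chi>1$,*

$$1-\rho(B,A^{(\chi)})^2\le\frac{(2wC_1C_2/\eta)^2}{\chi-1}.$$

*Proof.* Write $A=A^{(\chi)}$, and let $\gamma>0$ satisfy $\rho(B,A)^2<1-\gamma^2$. Then there is an $a$ with the following property. For every $b\ne0$, some multiple $u$ of some $B(a,y)b$ satisfies

$$\|u\|_A=1,\qquad b^\top u\ge\gamma\|b\|_{A^{-1}}.$$

Let $\mathcal U$ be the set of vectors of unit $A$-norm of the form $B(a,y)E_0^\top\beta'$. Testing with the minimizer in (5.2) gives $\|E_0^\top\beta\|_{A^{-1}}\ge|\beta|/C_2$. Thus, for every $\beta\ne0$, some $u\in\mathcal U$ satisfies

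$$\beta^\top E_0u\ge\gamma|\beta|/C_2.\tag{5.3}$$

In particular, the bounded set $E_0\mathcal U$ spans $\mathbb R^w$. Choose a matrix $U$ with $w$ columns in $\mathcal U$ such that $|\det(E_0U)|$ is at least half its supremum. By Cramer's rule, every vector of $E_0\mathcal U$ is a combination of the columns of $E_0U$ with coefficients of modulus at most two. Now (5.3) gives

$$\gamma|\beta|/C_2\le2\sqrt w\,|(E_0U)^\top\beta|\quad\text{for all }\beta.$$

Hence $Q=(E_0U)^{-1}$ has norm at most $2\sqrt w\,C_2/\gamma$.

Each column $u$ of $U$ satisfies $u^\top\hat Au\le1/(\chi-1)$. Since $EUQ$ lies in the image of $\mathcal Z_B$, inequality (5.1) yields

$$\eta\le\|EUQ-Z\|=\|(E-ZE_0)UQ\|\le\frac{2wC_1C_2}{\gamma\sqrt{\chi-1}}.$$

This bounds every admissible $\gamma$ and proves the lemma. ∎

**Theorem 5.2.** *There is an absolute constant $c_0>0$ with the following property. Let $0<\delta\le1$, and let the mesh be sufficiently large in terms of $\delta$. For each of (E) and (D), there are a configuration and an integer $d\in[c_0n,n]$ such that every scheme with*

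$$q\le n^{1-\delta},\qquad\sum_i\ln\binom{S_i+d\Delta_i}{S_i}\le\frac{\delta}{65}\,d\ln n\tag{5.4}$$

*satisfies*

$$\rho(B,A^{(\chi)})\ge1-C/\chi\qquad\text{for all }\chi\ge1.$$

*The constant $C$ depends on the configuration and the scheme, but not on $\chi$.*

*Proof.* Let $m$ be the largest power of two not exceeding $n^{\delta/4}$. Let $T$ be the largest multiple of $m$ with $C_0m^2T\le n$, and put $d=2t$. For large $n$, we have $T\ge4m$, $N\ge n/(2C_0)$, and $N/200\le d\le N/100$. We may thus take $c_0=1/(400C_0)$.

Choose the coefficients $\xi$ in $(0,\varepsilon_0)$ to be algebraically independent over $\mathbb Q$, and take the configuration of Proposition 4.3. By Proposition 3.4, the $P$ real numbers $\Phi_\mu(Z)$ are linearly independent over $\mathbb Q$, and

$$\ln P\ge\frac d{16}\ln m\ge\frac{\delta}{64}\,d\ln n-O(n).\tag{5.5}$$

Let $B$ satisfy (5.4). The polynomials $\Phi_\mu\circ\mathcal Z_B$ have rational coefficients. Their degree is at most $d\Delta_i$ in $a_i$, at most $dn$ in the $wq$ run-time scalars, and at most $2d$ in the $2w^2$ entries of the $\beta^j$ and $Q$. They therefore lie in the span of a set of $P'$ monomials, where

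$$P'\le(1+dn)^{wq}\;2^{2w^2+2d}\;\prod_i\binom{S_i+d\Delta_i}{S_i}.$$

Since $w\le32n^{\delta/2}$, we have $w^2=O(n)$ and $wq\le32n^{1-\delta/2}$. For large $n$, it follows that

$$\ln P'\le\frac{\delta}{65}\,d\ln n+O(n).\tag{5.6}$$

Thus $P'<P$. There is consequently a nontrivial rational combination $\Phi$ of the $\Phi_\mu$ with $\Phi\circ\mathcal Z_B=0$. By continuity, $\Phi$ vanishes on the closure of the image of $\mathcal Z_B$, whereas $\Phi(Z)\ne0$. Lemma 5.1 applies and gives the result for $\chi\ge2$. Taking $C\ge2$ covers the remaining values. ∎

For circuits, transcendental data can be avoided and the constant can be bounded. The proof uses a pigeonhole argument in the style of [17].

**Proposition 5.3.** *Take $\delta=1$, and restrict Theorem 5.2 to schemes defined by circuit graphs. The configuration can then be chosen with rational data of $n^{O(1)}$ bits, and with a single constant $C\le\exp(n^{O(1)})$ for all graphs satisfying (5.4).*

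*Proof.* Call a quantity *controlled* if it is at most $\exp(n^{O(1)})$. Condition (5.4) implies $S\le n^2$, so the number of graphs is controlled.

For each graph, the polynomials $\Phi_\mu\circ\mathcal Z_B$ have integer coefficients bounded by a controlled number $\Gamma$. Their $2^P$ subset sums take at most $(2P\Gamma+1)^{P'}$ values. By (5.5) and (5.6), $P/P'\ge e^n$ for large $n$, whereas $\ln(2P\Gamma+1)=n^{O(1)}$. Two subset sums therefore agree, and we may take $\Phi$ to be a combination with coefficients in $\{0,\pm1\}$.

For each graph, $\Phi(Z(\xi))$ is a nonzero integer polynomial of degree at most $dT$. The product of these polynomials over all graphs has degree less than a controlled integer $R$. Put $R'=\lceil R/\varepsilon_0\rceil$. The product is nonzero at some point $\xi$ with coordinates in $\{1/R',\dots,R/R'\}$. At this point, $|\Phi(Z)|\ge(R')^{-dT}$ for every graph.

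The entries of $Z$ are controlled, and so is the Lipschitz constant of $\Phi$ on the unit ball around $Z$. Hence $1/\eta$ is controlled. Finally, $A^{(1)}$, $\hat A$, and $Z$ are rational matrices with $n^{O(1)}$ bits. Cramer's rule shows that $C_1$ and $C_2$ can be taken controlled, and Lemma 5.1 concludes the proof. ∎

## 6. Consequences for preconditioners

Below, $c>0$ denotes absolute constants, and all statements hold for both (E) and (D). For fixed $n$, the bounds on size and iteration count leave only finitely many schemes. The constant in Theorem 5.2 is therefore uniform, even when sparsity patterns and subdomains change with $\chi$.

### 6.1. Arbitrary linear preconditioners

**Corollary 6.1.** *Take the configuration of Theorem 5.2 with $\delta=1$. Suppose that linear circuits of size at most $S$ and depth at most $\Delta$ compute SPD matrices $B_\chi$ with $\kappa(B_\chi A^{(\chi)})=o(\chi)$. Then*

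$$S\ln\big(e(1+n\Delta/S)\big)\ge cn\ln n.\tag{6.1}$$

*If $\Delta\le(\ln n)/130$, then also*

$$S\ge c\,\Delta\,n^{1+1/(65\Delta)}.\tag{6.2}$$

*Proof.* By (2.1) and Theorem 5.2, we must have $\ln\binom{S+d\Delta}{S}>\frac d{65}\ln n$. The first bound in (2.2) gives (6.1). The second gives $S>d\Delta(n^{1/(65\Delta)}/e-1)$, which implies (6.2) when $n^{1/(65\Delta)}\ge e^2$. ∎

The first row of the table in section 1 is (6.2), and the other rows follow from (6.1).

A large condition number need not slow down a Krylov method. The run-time scalars let us bound the iteration count itself.

**Corollary 6.2.** *Let $\sigma\ge1$, let $n$ be sufficiently large in terms of $\sigma$, and take the configuration with $\delta=1/2$. Use any linear circuit of size at most $\sigma n$ and depth $\Delta$ as a preconditioner, with zero initial guess. If $k(\Delta+1)\le n^{c/\sigma}$, then for every $\chi$ there is a right-hand side for which every vector of the $k$th preconditioned Krylov space has relative energy error at least $1-C/\chi$. The constant $C$ depends on the mesh but not on $\chi$.*

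*Proof.* The vectors in question have the form $\sum_{j<k}y_j(BA)^jBb$. Store the circuit weights and the at most $45n$ nonzero entries of $A$. This gives a scheme with $S_1\le(\sigma+45)n$, $\Delta_1\le k(\Delta+1)$, and $q=k$. By (2.2), it satisfies (5.4) if $c$ is small and $n$ is large. ∎

### 6.2. Nested multilevel methods

We now return to (1.1), with $L+1$ levels and $A_1=A$, and drop its structural requirements. The coarse matrices and the local matrices may be arbitrary invertible matrices. The transfer matrices and the subdomains are also arbitrary, and the restriction need not be the transpose of the prolongation.

Each solve on levels $1,\dots,L$, including the outer one, uses at most $\nu\ge2$ steps of flexible GMRES or flexible conjugate gradients, starting from zero. The local matrices and $A_{L+1}$ are inverted exactly and have order at most $s\ge2$.

**Corollary 6.3.** *Let $0<\delta\le1$ and $\sigma\ge1$. For large $n$, take the configuration of Theorem 5.2 with $\delta/2$ in place of $\delta$. Suppose that the matrices of each level $i$ have at most $\sigma n2^{-i}$ nonzero entries in total, and that*

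$$\nu^{L+1}\le n^{1-\delta},\qquad\nu s\le n^{c\delta/\sigma}.$$

*Then for every $\chi$ there is a right-hand side for which the nested solver leaves a relative energy error of at least $1-C/\chi$. The constant $C$ depends on the mesh but not on $\chi$.*

*Proof.* Write each exact inverse as an adjugate multiplied by a stored reciprocal determinant. Let $a_i$ consist of the nonzero entries and the reciprocal determinants of level $i$. Then $S_i\le2\sigma n2^{-i}$.

One Krylov step on level $i$ raises the degree in $a_i$ by at most $s+2$. Each enclosing iteration multiplies degrees by at most $\nu$. We may therefore take $\Delta_i=\nu^i(s+2)$.

Give every use of a Krylov coefficient its own run-time scalar. There are $O(\nu^2)$ uses per solve and $O(\nu^{L+1})$ in total. For large $n$, both their number and the degree in them are at most $n^{1-\delta/2}$. By (2.2),

$$\sum_i\ln\binom{S_i+d\Delta_i}{S_i}\le\sum_{i\ge1}2\sigma n2^{-i}\ln\Big(e\big(1+(2\nu)^i(s+2)\big)\Big)=O\big(\sigma n\ln(\nu s)\big).$$

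For small $c$, condition (5.4) holds with $\delta/2$, and Theorem 5.2 applies. ∎

## 7. Conclusion

The two model problems of [1] share a convergence theory, but they differ in the cost of robustness. Isotropic diffusion on the uniform mesh admits robust preconditioners of linear size and polylogarithmic depth. For three-dimensional elasticity on a slightly perturbed mesh, linear size forces polynomial depth in the worst case. The bound holds for all linear circuits, so it cannot be avoided by sparsified coarse operators, auxiliary spaces, or a different choice of subdomains.

The examples use point joints at the mesh scale, and our estimate of the required contrast is far beyond physical values. We prove nothing for moderate contrast or for two dimensions. A gap also remains at logarithmic depth, between the lower bound $\Omega(n\log n)$ and the size $O(n^{4/3})$ given by nested dissection [6] in three dimensions.

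## References

[1] H. Al Daas, L. Grigori, P. Jolivet, and P.-H. Tournier, *A multilevel Schwarz preconditioner based on a hierarchy of robust coarse spaces*, preprint hal-02151184, 2019.

[2] R. Aleliunas and A. L. Rosenberg, *On embedding rectangular grids in square grids*, IEEE Trans. Comput., 31 (1982).

[3] P. Bastian, R. Scheichl, L. Seelinger, and A. Strehlow, *Multilevel spectral domain decomposition*, arXiv:2106.06404, 2021.

[4] G. Bodwin and G. Hoppenworth, *Folklore sampling is optimal for exact hopsets: Confirming the $\sqrt n$ barrier*, in Proc. FOCS, 2023.

[5] T. Christ, D. Pálvölgyi, and M. Stojaković, *Consistent digital line segments*, Discrete Comput. Geom., 47 (2012).

[6] A. George, *Nested dissection of a regular finite element mesh*, SIAM J. Numer. Anal., 10 (1973).

[7] A. Gupta, P. Kamath, N. Kayal, and R. Saptharishi, *Approaching the chasm at depth four*, J. ACM, 61 (2014).

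[8] W. Hesse, *Directed graphs requiring large numbers of shortcuts*, in Proc. SODA, 2003.

[9] A. J. Hoffman, M. S. Martin, and D. J. Rose, *Complexity bounds for regular finite difference and finite element grids*, SIAM J. Numer. Anal., 10 (1973).

[10] A. Joseph and A. R. Barron, *Fast sparse superposition codes have near exponential error probability for $R<C$*, IEEE Trans. Inform. Theory, 60 (2014).

[11] J. Kelner, F. Koehler, R. Meka, and D. Rohatgi, *On the power of preconditioning in sparse linear regression*, arXiv:2106.09207, 2021.

[12] O. A. Krzysik, B. S. Southworth, and G. A. Wimmer, *A black-box, multilevel algebraic preconditioning framework for conforming finite elements*, arXiv:2607.07485, 2026.

[13] R. Kyng and P. Zhang, *Hardness results for structured linear systems*, in Proc. FOCS, 2017.

[14] Y. T. Lee, R. Peng, and D. A. Spielman, *Sparsified Cholesky solvers for SDD linear systems*, arXiv:1506.08204, 2015.

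[15] V. Shoup and R. Smolensky, *Lower bounds for polynomial evaluation and interpolation problems*, Comput. Complexity, 6 (1996/97).

[16] N. Spillane, V. Dolean, P. Hauret, F. Nataf, C. Pechstein, and R. Scheichl, *Abstract robust coarse spaces for systems of PDEs via generalized eigenproblems in the overlaps*, Numer. Math., 126 (2014).

[17] V. Strassen, *Polynomials with rational coefficients which are hard to compute*, SIAM J. Comput., 3 (1974).

[18] C. Ye, *An order-one lower bound on the error of scalable generalized multiscale finite element space constructions*, arXiv:2607.13888, 2026.
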